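\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\fro}{\mathrm{F}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{exmp}[Def]{Example}
\newtheorem{rmk}{Remark}
\theoremstyle{plain}
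\newtheorem{coro}[Def]{Corollary}
\newtheorem{teo}[Def]{Theorem}
\newtheorem{lemma}[Def]{Lemma}

\title{Products of unitary Cauchy-like transforms and Toeplitz approximation:
an entropy bound and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximation of Toeplitz sequences in the algebra diagonalized by a product of $m$ unitary Cauchy-like matrices, with arbitrary complex nodes and displacement ranks at most $r_1,\dots,r_m$. Both $m$ and the ranks may depend on the size $n$. For one real factor of rank one, the Korovkin test is known to fail. We prove that the factors can be chosen to pass the test if and only if $r_1+\dots+r_m\to\infty$. In that case a single choice gives a cluster at zero for all integrable symbols, and a strong cluster for all continuous periodic ones. Otherwise no choice gives a cluster for any nonconstant absolutely continuous symbol. The obstruction comes from a new inequality: one factor of displacement rank $r$ changes the mean Shannon entropy of the columns of any unitary matrix by at most $\log r+26$, whatever the size and the nodes. We also show that, for $r<n$, the least number of such factors needed to approximate the Fourier matrix arbitrarily well has order $\log n/\log(r+1)$.
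\end{abstract}

\section{Introduction}\label{sec:intro}

If two normal matrices have disjoint spectra and differ by a matrix of rank $r$, their eigenvector bases are related by a unitary Cauchy-like matrix of displacement rank $r$. The real case $r=1$ is classical \cite{BNS} and is described completely in \cite{Fasino}. In algorithms these matrices often occur in products. The divide and conquer method \cite{Cuppen,GE} builds the eigenvectors of a symmetric tridiagonal matrix from about $\log_2n$ layers of them, and one or several such stages have recently been used for fast graph Fourier and Karhunen--Lo\`eve transforms \cite{FPO,Thornton}.

Every unitary matrix $U$ of size $n$ determines a commutative algebra, together with the projection onto it that is orthogonal for the Frobenius norm:
\[
\A(U)=\{U\Lambda U^*\colon \Lambda \text{ diagonal}\},\qquad
\PP_U(X)=U\diag(U^*XU)U^* .
\]
Let $\mu$ be the normalized Lebesgue measure on $[-\pi,\pi]$. A symbol $f\in L^1=L^1(\mu)$ generates the Toeplitz matrices
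\[
T_n(f)=(a_{j-k})_{j,k=1}^n,\qquad a_k=\int f(t)\e^{-\ii kt}\dd\mu(t).
\]
When $U_n$ is a fast transform, $\PP_{U_n}(T_n(f))$ is a standard preconditioner \cite{TChan,ChanNg}, and one wants the singular values of $T_n(f)-\PP_{U_n}(T_n(f))$ to cluster at zero. The Korovkin theory of \cite{Serra} reduces this property to a test on finitely many symbols. The Fourier and trigonometric algebras pass the test.

Fasino, Furch\`i, Loi and Serra-Capizzano \cite{FFLS} showed that the test fails if $U_n$ is a real orthogonal Cauchy-like matrix of displacement rank one. By a determinant estimate they proved that the columns of such a matrix have large entries on average, and this excludes every real continuous symbol whose level sets have measure less than $1/16$. They asked whether Toeplitz sequences can be approximated by using products of Cauchy-like matrices, higher displacement rank, or complex unitary Cauchy-like matrices. They also asked which matrices a Cauchy algebra does approximate.

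Our main result settles the questions on products, higher rank and complex transforms together. Consider products $U_n=K_1\cdots K_m$, where $K_l$ is unitary and Cauchy-like with displacement rank at most $r_l\ge1$. The nodes of different factors are unrelated, and all the data may depend on $n$. Theorem~\ref{teo:main} states that such products can pass the Korovkin test \emph{if and only if}
\[
R=(r_1+1)\cdots(r_m+1)\longrightarrow\infty ,
\]
that is, if and only if $r_1+\dots+r_m\to\infty$. Arbitrarily slow growth gives a cluster for every $f\in L^1$ and a strong cluster for every continuous periodic $f$. For real even symbols this can be achieved with the real factors of \cite{FFLS}. If $R$ does not tend to infinity, a symbol can be approximated only if its values have a discrete distribution with finite entropy. The result is quantitative. For fixed ranks and a class of Lipschitz symbols that includes $\cos t$, the best normalized Frobenius error lies asymptotically between $c_f\,\e^{-26m}/R$ and $C_f/R$ (Theorem~\ref{teo:rate}).

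The lower bounds rest on an inequality in which Toeplitz matrices play no role. For a unitary matrix $X$ let $H(X)=-\frac1n\sum_{i,j}|X_{ij}|^2\log|X_{ij}|^2$. We prove in Theorem~\ref{teo:entropy} that
\begin{equation}\label{eq:intro}
|H(KX)-H(X)|\le\log r+26
\end{equation}
for every unitary Cauchy-like matrix $K$ of displacement rank at most $r$. The case $X=I$ is a localization statement of the kind found in \cite{FFLS}. What makes long products tractable is that $X$ is arbitrary and that the loss is purely additive, although $K$ may be dense and may interfere with $X$ in any way.

The use of entropy as a potential function is due to Ailon \cite{Ailon}, who bounded its change under a $2\times2$ unitary gate and deduced that the Fourier matrix requires $\frac12n\log_2n$ such gates. Inequality \eqref{eq:intro} extends that method to dense structured gates of any size. It shows that the number of layers in divide and conquer has optimal order among all factorizations into unitary Cauchy-like matrices of bounded displacement rank (Corollary~\ref{coro:fourier}). We also give a partial answer to the remaining question of \cite{FFLS}: Corollary~\ref{coro:single} describes the bounded Hermitian sequences that one factor approximates, when its rank may depend on the accuracy.

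Section~\ref{sec:cauchy} contains the structure theory, the entropy inequality and the construction of products. Section~\ref{sec:korovkin} applies them to Toeplitz sequences. Section~\ref{sec:end} collects some open problems.

\section{Cauchy-like matrices and their products}\label{sec:cauchy}

The spectral, Frobenius and trace norms are denoted by $\|\cdot\|$, $\|\cdot\|_\fro$ and $\|\cdot\|_\tr$. We write $D_x$ for the diagonal matrix with diagonal $x$, and $\mathbf 1$ for the vector of ones. Logarithms are natural unless a base is shown.

\subsection{Unitary Cauchy-like matrices}

\begin{Def}
For an integer $r\ge1$, let $\KK_n(r)$ be the set of unitary matrices $K$ of size $n$ such that $\rank(D_xK-KD_y)\le r$ for some \emph{nodes} $x,y\in\C^n$ with $x_i\ne y_j$ for all $i,j$. For a list $\rr=(r_1,\dots,r_m)$ of positive integers, set
\[
\UU_n(\rr)=\{K_1\cdots K_m\colon K_l\in\KK_n(r_l)\},\qquad
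R(\rr)=\prod_{l=1}^m(r_l+1),\qquad h(\rr)=\sum_{l=1}^m(\log r_l+26).
\]
We write $\KK_n^\R(r)$ and $\UU_n^\R(\rr)$ when all factors and nodes are required to be real.
\end{Def}

The class studied in \cite{Fasino,FFLS} is $\KK_n^\R(1)$. The set $\KK_n(r)$ is invariant under permutations of rows and columns and under multiplication by diagonal unitary matrices. Comparing term by term, we have
\begin{equation}\label{eq:hR}
\log R(\rr)\le h(\rr)\le38\log R(\rr).
\end{equation}

Our estimates need only the following property of a matrix and its nodes:
\begin{equation}\label{eq:hyp}
\begin{gathered}
\rank(D_xK-KD_y)\le r,\\
\text{and no number occurs more than $2r$ times among }x_1,\dots,x_n,y_1,\dots,y_n .
\end{gathered}
\end{equation}
Every $K\in\KK_n(r)$ satisfies \eqref{eq:hyp}. Indeed, if $x_i=c$ for $s$ indices $i$, then the corresponding rows of $D_xK-KD_y$ are rows of the invertible matrix $K(cI-D_y)$, so $s\le r$. The same argument applies to $y$.

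We first show that a contraction satisfying \eqref{eq:hyp} is close to a permuted block diagonal matrix whose blocks have size $O(r)$. Two local estimates are needed. The first is an elementary form of the familiar compressibility of blocks with separated nodes \cite{BT}.

\begin{lemma}\label{lem:local}
Let $X$ be a rectangular matrix with $\|X\|\le1$ and $\rank(D_xX-XD_y)\le r$.
\begin{enumerate}[\normalfont (i)]
\item If $|x_i|\le2$ and $|y_j|\ge4$ for all $i,j$, or if this holds with $x$ and $y$ exchanged, then $\|X\|_\fro^2\le9r$.
\item If all nodes have modulus at most $4$, then for every $\delta>0$
\[
\sum_{|x_i-y_j|\le\delta}|x_i-y_j|^2|X_{ij}|^2\le216\,r\delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The matrix $Y=X-D_xXD_y^{-1}$ has rank at most $r$ and norm at most $3/2$. Also $|Y_{ij}|=|1-x_i/y_j||X_{ij}|\ge|X_{ij}|/2$. Hence $\|X\|_\fro^2\le4\|Y\|_\fro^2\le9r$. Transposition gives the other case.

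(ii) The matrix $M=D_xX-XD_y$ has entries $(x_i-y_j)X_{ij}$ and norm at most $8$. Its singular value decomposition gives $M=G\tilde G^*$ with $\|G\|_\fro^2=\|\tilde G\|_\fro^2=\|M\|_\tr\le8r$.

Tile the plane by half-open squares of side $\delta$, and call two squares neighbours if their closures meet. Each square has nine neighbours, including itself, and nodes at distance at most $\delta$ lie in neighbouring squares. Let $S,S'$ be neighbours, let $c$ be a common point of their closures, and use subscripts to select the indices with $x_i\in S$ and $y_j\in S'$. Then
\[
M_{SS'}=(D_x-cI)_SX_{SS'}-X_{SS'}(D_y-cI)_{S'}
\]
has norm at most $2\sqrt2\,\delta\le3\delta$. Therefore
\[
\|M_{SS'}\|_\fro^2\le\|M_{SS'}\|\,\|M_{SS'}\|_\tr\le3\delta\,\|G_S\|_\fro\|\tilde G_{S'}\|_\fro .
\]
By the Cauchy--Schwarz inequality, the sum over all neighbouring pairs is at most $27\delta\|G\|_\fro\|\tilde G\|_\fro\le216\,r\delta$.
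\end{proof}

Let $\NN$ be the disjoint union of the $n$ row indices and the $n$ column indices of $K$, and let $z_v$ be the node attached to $v\in\NN$. Within $\NN$, the letter $i$ denotes a row index and $j$ a column index. For a partition $\QQ$ of $\NN$ into cells, put
\[
\cut(\QQ)=\sum_{i,\,j\text{ in different cells}}|K_{ij}|^2 .
\]
The next proof uses a smallest disc and an averaged radius, a device from the theory of geometric separators \cite{MTTV,HarPeled}.

\begin{teo}\label{teo:blocks}
Let $K$ be a matrix of size $n$ with $\|K\|\le1$ that satisfies \eqref{eq:hyp}. For every integer $p\ge2$ there is a partition $\QQ^{(p)}$ of $\NN$ into cells of at most $9\cdot2^pr$ elements such that
\begin{equation}\label{eq:cut}
\cut(\QQ^{(p)})\le864\,(p+4)\,2^{-p}\,n .
\end{equation}
\end{teo}

\begin{proof}
Set $k=2^pr$. We remove cells one at a time. Let $\NN'$ be the set of indices still present. If $|\NN'|<k$, it forms the last cell, unless it is empty.

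Otherwise take a closed disc of least radius that contains the nodes of at least $k$ elements of $\NN'$. Its radius is positive because $k>2r$. An invertible affine change of all nodes preserves \eqref{eq:hyp}, so we may assume that this is the unit disc. The disc $|z|\le2$ is covered by nine squares of side $4/3$, each contained in a disc of radius $2\sqrt2/3<1$. By minimality, the set $\NN''=\{v\in\NN'\colon|z_v|\le2\}$ has fewer than $9k$ elements.

For $1\le t\le2$ let $Q_t=\{v\in\NN'\colon|z_v|\le t\}$, so that $k\le|Q_t|<9k$. Let $c(t)$ be the sum of $|K_{ij}|^2$ over the pairs $i,j\in\NN'$ with exactly one member in $Q_t$. Only pairs with a member in $\NN''$ can contribute. A given pair contributes for a set of $t$ of length at most $\min\{1,|x_i-y_j|\}$. Submatrices of $K$ inherit the bounds on norm and displacement rank, and we estimate $\int_1^2c(t)\dd t$ in three parts.
\begin{itemize}
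\item Pairs with a node of modulus greater than $4$ contribute at most $18r$, by Lemma~\ref{lem:local}(i) applied to two submatrices.
\item Pairs with $|x_i-y_j|\le2^{-p}$ contribute at most $2^{-p}|\NN''|\le9r$, since all rows and columns of $K$ have norm at most one.
\item For the other pairs, both nodes have modulus at most $4$ and their distance lies in $(2^{-p},8]$. This range is the union of $p+3$ intervals $(\delta/2,\delta]$. In each of them $|x_i-y_j|\le(2/\delta)|x_i-y_j|^2$, so each contributes at most $432r$ by Lemma~\ref{lem:local}(ii).
\end{itemize}
Thus $c(t)\le432(p+4)r$ for some $t$, and we remove this $Q_t$. There are at most $2n/k$ such steps. Every pair that ends up in different cells is counted at the step at which its first member is removed. Adding the costs gives \eqref{eq:cut}.
\end{proof}

\subsection{An entropy inequality}

For a vector or a rectangular matrix $X$, let $\Phi(X)$ be the sum of $-|a|^2\log|a|^2$ over all entries $a$ of $X$, with $0\log0=0$. For unitary $U$ we have $H(U)=\Phi(U)/n\in[0,\log n]$. The function $H$ is continuous and $H(U^*)=H(U)$.

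The proof below turns the partitions of Theorem~\ref{teo:blocks} into a distance on $\NN$. Entropies are then compared through a Lipschitz potential, an idea akin to the Wasserstein continuity of entropy in \cite{PW}.

\begin{teo}\label{teo:entropy}
Let $K$ be a unitary matrix of size $n$ that satisfies \eqref{eq:hyp}. For every matrix $X$ with $n$ rows and $\|X\|\le1$,
\[
|\Phi(KX)-\Phi(X)|\le n\,(\log r+26).
\]
\end{teo}

\begin{proof}
The matrix $K^*$ satisfies \eqref{eq:hyp} with nodes $\bar y,\bar x$. It is therefore enough to bound $\Phi(KX)-\Phi(X)$ from above.

\emph{Step 1: a distance.} Take the partitions of Theorem~\ref{teo:blocks}, with $\QQ^{(p)}=\{\NN\}$ once $2^pr>2n$. For $l\ge0$ let $\QQ_l$ be the common refinement of all $\QQ^{(p)}$ with $p\ge l+30$. Then $\QQ_l$ refines $\QQ_{l+1}$, and $\QQ_L=\{\NN\}$ for some $L$. The cells of $\QQ_l$ have at most $9\cdot2^{l+30}r$ elements, and
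\begin{equation}\label{eq:nested}
\cut(\QQ_l)\le864\,n\sum_{p\ge l+30}(p+4)2^{-p}=1728\,(l+35)\,2^{-l-30}n\le(l+1)\,2^{-l-14}n .
\end{equation}
Let $d(v,w)$ be the least $l$ for which $v$ and $w$ lie in one cell of $\QQ_l$. Since the partitions are nested, $d$ is a pseudometric. For every $w\in\NN$,
\begin{equation}\label{eq:volume}
\sum_{v\in\NN}\e^{-d(v,w)}\le9\cdot2^{30}r\sum_{l\ge0}(2/\e)^l\le\sigma,\qquad\sigma:=35\cdot2^{30}r .
\end{equation}

\emph{Step 2: a potential for each column.} Let $\xi$ be a nonzero column of $X$ and let $\eta=K\xi$. The entries of $\xi$ are labelled by the column indices of $K$, and those of $\eta$ by the row indices. Define
\[
\phi(v)=\min_{j\colon\xi_j\ne0}\bigl(-\log|\xi_j|^2+d(v,j)\bigr),\qquad v\in\NN .
\]
Then $|\phi(v)-\phi(w)|\le d(v,w)$ and $\sum_j|\xi_j|^2\phi(j)\le\Phi(\xi)$. By \eqref{eq:volume},
\[
\sum_i\e^{-\phi(i)}\le\sum_j|\xi_j|^2\sum_i\e^{-d(i,j)}\le\sigma\|\xi\|^2=\sigma\|\eta\|^2 .
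\]
Jensen's inequality now gives
\[
\Phi(\eta)-\sum_i|\eta_i|^2\phi(i)=\sum_{i\colon\eta_i\ne0}|\eta_i|^2\log\frac{\e^{-\phi(i)}}{|\eta_i|^2}\le\|\xi\|^2\log\sigma ,
\]
and consequently
\begin{equation}\label{eq:gibbs}
\Phi(\eta)-\Phi(\xi)\le\|\xi\|^2\log\sigma+\sum_i|\eta_i|^2\phi(i)-\sum_j|\xi_j|^2\phi(j).
\end{equation}

\emph{Step 3: removing the potential.} Let $\phi_l(v)$ be the minimum of $\phi$ on the cell of $\QQ_l$ that contains $v$. Then $\phi_0=\phi$, because $d$ vanishes within the cells of $\QQ_0$, and $\phi_L$ is constant. The function $\phi_l-\phi_{l+1}$ is constant on the cells of $\QQ_l$. It takes values in $[0,l+1]$, because the cells of $\QQ_{l+1}$ have diameter at most $l+1$.

For a cell $Q$, let $P_Q$ and $P'_Q$ be the coordinate projections onto its row indices and its column indices. Insert $\phi=\phi_L+\sum_{l<L}(\phi_l-\phi_{l+1})$ into \eqref{eq:gibbs}. The constant $\phi_L$ cancels since $\|\eta\|=\|\xi\|$, and we obtain
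\begin{equation}\label{eq:column}
\Phi(K\xi)-\Phi(\xi)\le\|\xi\|^2\log\sigma+\sum_{l<L}(l+1)\Delta_l(\xi),\qquad
\Delta_l(\xi)=\sum_{Q\in\QQ_l}\Bigl|\|P_QK\xi\|^2-\|P'_Q\xi\|^2\Bigr| .
\end{equation}
This also holds for $\xi=0$.

\emph{Step 4: summing over the columns.} Put $B_Q=P_QK-KP'_Q$. Its $(i,j)$ entry is $\pm K_{ij}$ if exactly one of $i,j$ lies in $Q$, and is zero otherwise. Hence $\sum_{Q\in\QQ_l}\|B_Q\|_\fro^2=2\cut(\QQ_l)$. As $\|P'_Q\xi\|=\|KP'_Q\xi\|$, the triangle inequality gives
\[
\Delta_l(\xi)\le\sum_{Q\in\QQ_l}\|B_Q\xi\|\bigl(\|P_QK\xi\|+\|P'_Q\xi\|\bigr).
\]
We sum over the columns $\xi$ of $X$ and apply the Cauchy--Schwarz inequality. Since $\|X\|\le1$, we have $\|B_QX\|_\fro\le\|B_Q\|_\fro$ and $\|X\|_\fro^2\le n$. With \eqref{eq:nested} this yields
\[
\sum_\xi\Delta_l(\xi)\le2\|X\|_\fro\Bigl(\sum_{Q\in\QQ_l}\|B_QX\|_\fro^2\Bigr)^{1/2}
\le2\sqrt{2n\cut(\QQ_l)}\le2^{-11/2}\sqrt{l+1}\;2^{-l/2}\,n .
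\]
Finally, $\sum_{l\ge0}(l+1)^22^{-l/2}=(1+2^{-1/2})(1-2^{-1/2})^{-3}<68$ and $\log\sigma<\log r+24.4$. Summing \eqref{eq:column} therefore gives
\[
\Phi(KX)-\Phi(X)\le n\bigl(\log r+24.4+68\cdot2^{-11/2}\bigr)<n(\log r+26).\qedhere
\]
\end{proof}

\begin{coro}\label{coro:product}
\begin{enumerate}[\normalfont (i)]
\item Every $U$ in the closure of $\UU_n(\rr)$ satisfies $H(U)\le h(\rr)$.
\item Let $A,B$ be normal matrices with simple spectra and unitary eigenvector matrices $V,W$. If $\rank(A-B)\le r$ with $r\ge1$, then $|H(V)-H(W)|\le\log r+26$.
\end{enumerate}
\end{coro}

\begin{proof}
For (i), start from $H(I)=0$, apply the theorem once for each factor, and use continuity. For (ii), write $A=VD_xV^*$, $B=WD_yW^*$ and $K=V^*W$. Then $D_xK-KD_y=V^*(A-B)W$, so \eqref{eq:hyp} holds. Apply the theorem with $X=W^*$.
\end{proof}

Part (ii) involves neither the size of the spectral gaps nor the norm of the perturbation.

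\begin{rmk}
The proof of Theorem~\ref{teo:entropy} uses only unitarity and the conclusion of Theorem~\ref{teo:blocks}. That conclusion also holds for a unitary matrix whose off-diagonal blocks, under recursive halving of the index set, have rank at most $r$. To see this, halve every diagonal block of size greater than $2^{p+2}r$. There are at most $n/(2^{p+1}r)$ splittings, and each contributes at most $2r$ to the cut. Hence all our lower bounds for products remain true if some factors are unitary banded, quasiseparable or hierarchical matrices with this property.
\end{rmk}

\subsection{Products obtained by divide and conquer}

We now construct products that match the entropy bound. A layer of divide and conquer is a direct sum of Cauchy-like matrices, so we first show that such a layer is a limit of single Cauchy-like matrices of the same displacement rank.

\begin{lemma}\label{lem:sum}
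For $\nu=1,\dots,s$, let $A_\nu,B_\nu$ be Hermitian matrices of the same size, with simple spectra and unitary eigenvector matrices $V_\nu,W_\nu$. Assume that each $A_\nu-B_\nu$ is positive semidefinite of rank at most $r$. Then $\bigoplus_\nu V_\nu^*W_\nu$ lies in the closure of $\KK_n(r)$, where $n$ is the total size. For real data it lies in the closure of $\KK_n^\R(r)$.
\end{lemma}

\begin{proof}
Let $A,B,V,W$ be the direct sums of the given blocks. Write $A_\nu-B_\nu=G_\nu G_\nu^*$, where $G_\nu$ has $r$ columns, and stack the $G_\nu$ into an $n\times r$ matrix $G$. Then $GG^*=A-B+Y$, where $Y$ has zero diagonal blocks. With $N=\bigoplus_\nu\nu I$ and $\tau>0$, set
\[
A(\tau)=A+\tau N,\qquad B(\tau)=A(\tau)-GG^*=B+\tau N-Y .
\]
The matrix $V$ diagonalizes $A(\tau)$, whose spectrum is simple for large $\tau$.

Let $w$ be a column of $W$ belonging to block $\nu$, with $Bw=\beta w$. The vector $Yw$ vanishes on block $\nu$, so $Yw=(N-\nu I)z$ for some $z$. Then
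\[
\bigl(B(\tau)-(\beta+\tau\nu)I\bigr)(w+z/\tau)=(B-Y-\beta I)z/\tau=O(1/\tau).
\]
For large $\tau$, the $n$ numbers $\beta+\tau\nu$ are separated by a gap independent of $\tau$. Each of them is therefore within $O(1/\tau)$ of exactly one eigenvalue of the Hermitian matrix $B(\tau)$. It follows that $B(\tau)$ has simple spectrum and a unitary eigenvector matrix $W(\tau)$ that tends to $W$.

Fix a large $\tau$ and write $A(\tau)=VD_xV^*$. It remains to make the two spectra disjoint. The resultant of the characteristic polynomials of $A(\tau)$ and $A(\tau)-GG^*$ is a polynomial in the real and imaginary parts of the entries of $G$. It is nonzero at $G=(V\mathbf 1,0,\dots,0)$, because
\[
\det(x_iI-D_x+\mathbf 1\mathbf 1^T)=\prod_{j\ne i}(x_i-x_j)\ne0 .
\]
So an arbitrarily small change of $G$ separates the spectra. It changes $W(\tau)$ arbitrarily little, since the spectrum of $B(\tau)$ is simple. For the modified data, let $y$ be the vector of eigenvalues of $B(\tau)$ and put $K=V^*W(\tau)$. Then $D_xK-KD_y=V^*GG^*W(\tau)$, so $K\in\KK_n(r)$. For real data every step can be carried out over $\R$.
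\end{proof}

The Fourier and sine matrices are
\[
F_n=\frac1{\sqrt n}\bigl(\e^{-\ii(j-1)t_k}\bigr)_{j,k=1}^n,\quad t_k=\frac{2\pi(k-1)}n,\qquad
S_n=\sqrt{\frac2{n+1}}\,\bigl(\sin js_k\bigr)_{j,k=1}^n,\quad s_k=\frac{k\pi}{n+1}.
\]
We apply the splitting of Cuppen \cite{Cuppen} to the frequency index $k$ and stop after $m$ layers. A related factorization of the Fourier matrix, designed for multipole methods, appears in \cite{EMT}.

\begin{teo}\label{teo:dc}
Let $\II$ be a partition of $\{1,\dots,n\}$ into at most $R(\rr)$ intervals. There are a unitary matrix $W$ and a real orthogonal matrix $W'$, both block diagonal with respect to $\II$, such that $F_nW$ lies in the closure of $\UU_n(\rr)$ and $S_nW'$ lies in the closure of $\UU_n^\R(\rr)$.
\end{teo}

\begin{proof}
By grouping consecutive intervals we obtain partitions $\II_0,\dots,\II_m=\II$ such that $\II_0$ has one member and each interval of $\II_{l-1}$ is the union of at most $r_l+1$ intervals of $\II_l$.

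Consider Hermitian matrices $M$ of two types: real tridiagonal matrices, and matrices whose entries above the diagonal are all equal. Split the indices into two intervals. The upper right block of $M$ has the form $uv^*$. For the first type, $u$ is a real multiple of the last coordinate vector and $v$ is the first coordinate vector. For the second type, $u$ and $v$ are constant vectors. If $g$ is obtained by stacking $u$ and $v$, then $M-gg^*$ is block diagonal and its two blocks have the same type as $M$.

Let $M_0$ be of either type, with simple spectrum and unitary eigenvector matrix $V$. Repeated splitting gives matrices $M_1,\dots,M_m$ such that $M_l$ is block diagonal with respect to $\II_l$. On each interval of $\II_{l-1}$, the difference $M_{l-1}-M_l$ is positive semidefinite of rank at most $r_l$.

Let $\Delta$ be a real diagonal matrix. The discriminants of the characteristic polynomials of the $M_l+\Delta$ are polynomials in $\Delta$. By Gershgorin's theorem they do not vanish when the entries of $\Delta$ are far apart. Hence there is a sequence $\Delta\to0$ along which all $M_l+\Delta$ have simple spectra. Choose unitary eigenvector matrices $V_l$ of $M_l+\Delta$, block diagonal with respect to $\II_l$, in such a way that $V_0\to V$. Lemma~\ref{lem:sum}, applied to the blocks of $\II_{l-1}$, shows that $V_{l-1}^*V_l$ lies in the closure of $\KK_n(r_l)$. Thus the telescoping product $V_0^*V_m$ lies in the closure of $\UU_n(\rr)$. Along a subsequence $V_m$ converges to a block diagonal unitary matrix $W_0$, and $V^*W_0$ lies in that closure too. For the first type all these matrices can be taken real.

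For the sine matrix, take $M_0=T_n(2\cos t)$ and $V=S_n=S_n^*$. For the Fourier matrix, let $M_0$ have zero diagonal and all entries above the diagonal equal to $\ii$. Summing geometric series shows that, whenever $z^n=-1$, the vector $(z^{j-1})_{j=1}^n$ is an eigenvector with eigenvalue $\ii(1+z)/(1-z)$. These $n$ eigenvalues are distinct. We may take $V=DF_n^*$ with $D=\diag(\e^{\ii\pi(j-1)/n})$, and then $V^*W_0=F_nW$ with $W=D^*W_0$.
\end{proof}

\begin{coro}\label{coro:fourier}
For $n\ge2$, let $m_n(r)$ be the least $m$ such that $F_n$ is a limit of products of $m$ matrices in $\KK_n(r)$. Then
\[
\frac{\log n}{\log r+26}\le m_n(r)\le\Bigl\lceil\frac{\log n}{\log(r+1)}\Bigr\rceil .
\]
Moreover, let $n\ge8$ and let $F$ be $F_n$ or $S_n$. If some $U\in\UU_n(\rr)$ satisfies $\|U-F\|_\fro^2\le\varepsilon n$, then $h(\rr)\ge(1-4\varepsilon)\log(n/8)$.
\end{coro}

\begin{proof}
The lower bound follows from $H(F_n)=\log n$ and Corollary~\ref{coro:product}. For the upper bound, apply Theorem~\ref{teo:dc} to the partition into singletons and absorb the diagonal matrix $W^*$ into the last factor.

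For the last claim, note that $|F_{ij}|^2\le2/n$. An entry with $|U_{ij}|^2>8/n$ thus has $|U_{ij}-F_{ij}|\ge|U_{ij}|/2$, so the squared moduli of all such entries sum to at most $4\varepsilon n$. The other entries contribute at least $(1-4\varepsilon)n\log(n/8)$ to $\Phi(U)$.
\end{proof}

Taking $n=r+1$ shows that the coefficient of $\log r$ in Theorem~\ref{teo:entropy} cannot be reduced.

\begin{rmk}
Suppose that $F_n$ is a product of gates, the $l$th of which acts as a member of $\KK_{n_l}(r_l)$ on $n_l$ coordinates and as the identity on the others. Applying Theorem~\ref{teo:entropy} to the rows affected by each gate gives
\[
\sum_ln_l(\log r_l+26)\ge n\log n .
\]
For $n_l=2$ and $r_l=1$ this is, up to the constant, the bound of \cite{Ailon}. It concerns unitary gates only. With unrestricted coefficients, the preprint \cite{OpenAI} reports an exact Fourier algorithm with $o(n\log n)$ operations.
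\end{rmk}

\subsection{The matrix algebra of a single factor}

For a matrix $A$ of size $n$, let $e_r(A)$ be the infimum of $n^{-1/2}\|A-\PP_K(A)\|_\fro$ over $K\in\KK_n(r)$. Let $\beta_k(A)$ be the minimum of $n^{-1/2}\|A-B\|_\fro$ over the matrices $B$ that become block diagonal, with blocks of size at most $k$, after the same permutation of rows and columns.

\begin{coro}\label{coro:single}
If $A$ is Hermitian and $\|A\|\le1$, then for all integers $r\ge1$ and $p\ge2$
\[
\beta_{9\cdot2^pr}(A)-59\sqrt{(p+4)2^{-p}}\le e_r(A)\le\beta_{r+1}(A).
\]
In particular, for a Hermitian sequence $\{A_n\}$ bounded in spectral norm,
\[
\lim_{r\to\infty}\limsup_{n\to\infty}e_r(A_n)=0\quad\Longleftrightarrow\quad
\lim_{k\to\infty}\limsup_{n\to\infty}\beta_k(A_n)=0 .
\]
\end{coro}

\begin{proof}
Let $K\in\KK_n(r)$ and write $\PP_K(A)=K\Lambda K^*$, so that $\|\Lambda\|\le1$. Put $K_0=\sum_QP_QKP'_Q$, where $Q$ runs over the cells of $\QQ^{(p)}$. Then $\|K_0\|\le1$, and $K_0\Lambda K_0^*$ is block diagonal with respect to the row indices of the cells. The first inequality follows from \eqref{eq:cut} and
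\[
\|K\Lambda K^*-K_0\Lambda K_0^*\|_\fro\le2\|K-K_0\|_\fro=2\cut(\QQ^{(p)})^{1/2}.
\]

A matrix attaining $\beta_{r+1}(A)$ consists of diagonal blocks of $A$. After a permutation it is diagonalized by $\bigoplus_\nu W_\nu$, with unitary blocks of size at most $r+1$. Choose real diagonal matrices $A_\nu$ with distinct entries. Let $c_\nu$ be the least eigenvalue of $A_\nu-W_\nu A_\nu W_\nu^*$, and put $B_\nu=W_\nu A_\nu W_\nu^*+c_\nu I$. Then $A_\nu-B_\nu$ is positive semidefinite and singular, so its rank is at most $r$. By Lemma~\ref{lem:sum}, $\bigoplus_\nu W_\nu$ lies in the closure of $\KK_n(r)$. Since $\PP_U(A)$ is continuous in $U$, the second inequality follows. The equivalence is immediate from the two inequalities.
\end{proof}

For adjacency matrices of graphs of bounded degree, the condition on $\beta_k$ is hyperfiniteness in the sense of Elek \cite{Elek}. Note also that the partition in the first half of the proof depends only on $K$ and its nodes. It thus gives an a priori block pattern for all contractions in $\A(K)$.

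\section{The Korovkin test for products}\label{sec:korovkin}

\subsection{Clusters and the test}

Let $C_{2\pi}$ be the space of continuous $2\pi$-periodic functions.

\begin{Def}
A sequence $\{X_n\}$, with $X_n$ of size $n$, is \emph{clustered at zero} if for every $\varepsilon>0$ the number of singular values of $X_n$ greater than $\varepsilon$ is $o(n)$. It is \emph{strongly clustered at zero} if this number is $O(1)$.
\end{Def}

For a unitary matrix $U$ with columns $u_1,\dots,u_n$, define
\[
\theta(U)=\max_k\bigl|u_k^*T_n(\e^{\ii t})u_k-\e^{\ii t_k}\bigr| .
\]
A sequence $\{U_n\}$ \emph{passes the Korovkin test} if $\theta(U_n)\to0$. The Korovkin theorem, in the form recalled in \cite[Section~3.1]{FFLS}, then gives a cluster for all $f\in C_{2\pi}$, and a strong cluster if $\theta(U_n)=O(1/n)$. We shall prove our clustering statements directly. This gives strong clusters even when the test converges slowly.

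\subsection{An entropy obstruction for Toeplitz sequences}

In this subsection $U$ is an arbitrary unitary matrix. We use mutual information $I(\cdot\,;\cdot)$, the data processing inequality and Fano's inequality, for which we refer to \cite{CT}.

Put $\hat u_k(t)=\sum_jU_{jk}\e^{\ii jt}$. Then
\[
\int|\hat u_k|^2\dd\mu=1,\qquad\sum_k|\hat u_k(t)|^2=n,\qquad u_k^*T_n(f)u_k=\int f|\hat u_k|^2\dd\mu .
\]
Let $(\kappa,\vartheta)$ be a random pair in $\{1,\dots,n\}\times[-\pi,\pi]$ with law $\frac1n|\hat u_k(t)|^2\dd\mu(t)$. Both of its marginals are uniform. For $f\in L^2$ put
\[
b_n(f)=\int|f|^2\dd\mu-\frac1n\|T_n(f)\|_\fro^2=\sum_{l\in\mathbb Z}\min\{|l|/n,1\}\,|a_l|^2 ,
\]
which tends to zero as $n\to\infty$. The identity in the next lemma is essentially the one used in \cite[Section~3.2]{FFLS}.

\begin{lemma}\label{lem:channel}
We have $I(\kappa;\vartheta)\le H(U)$. For every $f\in L^2$ and every $\lambda\in\C^n$,
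\begin{equation}\label{eq:distortion}
\E\,|f(\vartheta)-\lambda_\kappa|^2=\frac1n\|T_n(f)-UD_\lambda U^*\|_\fro^2+b_n(f).
\end{equation}
\end{lemma}

\begin{proof}
Since the marginals are uniform, $I(\kappa;\vartheta)=\frac1n\sum_k\int|\hat u_k|^2\log|\hat u_k|^2\dd\mu$. The Hausdorff--Young inequality $\|\hat u_k\|_{L^{q/(q-1)}}\le\|u_k\|_{\ell^q}$ holds for $1<q\le2$, with equality at $q=2$. Differentiating at $q=2$ gives Hirschman's inequality \cite{Hirschman},
\[
\int|\hat u_k|^2\log|\hat u_k|^2\dd\mu\le\Phi(u_k),
\]
and the first claim follows. Both sides of \eqref{eq:distortion} expand to
\[
\int|f|^2\dd\mu-\frac2n\re\sum_k\bar\lambda_k\,u_k^*T_n(f)u_k+\frac1n\sum_k|\lambda_k|^2.\qedhere
\]
\end{proof}

Approximating $T_n(f)$ in $\A(U)$ thus amounts to estimating $f(\vartheta)$ from a label $\kappa$ that carries at most $H(U)$ units of information about $\vartheta$. Two quantities measure how hard this is. The first is
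\[
\Ent(f)=\int\log\frac1{\mu\{t'\colon f(t')=f(t)\}}\dd\mu(t)\in[0,\infty].
\]
It is the Shannon entropy of $f(\vartheta)$ if this variable is discrete, and it is infinite otherwise. An absolutely continuous function has zero derivative almost everywhere on each level set. Hence $\Ent(f)=\infty$ for every nonconstant absolutely continuous $f$.

For the second, call a real symbol $f\in L^2$ \emph{regular} if $f(\vartheta)$ has a density $\varrho$ on $\R$ with $\varrho\log\varrho$ integrable. In that case set
\[
\gamma(f)=(2\pi\e)^{-1/2}\exp\Bigl(-\int_\R\varrho\log\varrho\Bigr)>0 .
\]
The arcsine law on $[-1,1]$ has differential entropy $\log(\pi/2)$. So $\cos t$ and $\sin t$ are regular, with $\gamma^2=\pi/(8\e)>1/7$.

\begin{teo}\label{teo:obstruction}
\begin{enumerate}[\normalfont (i)]
\item For every unitary matrix $U$ of size $n$ and every regular symbol $f$,
\[
\frac1n\|T_n(f)-\PP_U(T_n(f))\|_\fro^2\ge\gamma(f)^2\e^{-2H(U)}-b_n(f),\qquad
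\theta(U)\ge\frac17\,\e^{-2H(U)} .
\]
\item Let $f\in L^1$, let $U_n$ be unitary, and let $A_n\in\A(U_n)$. If $\{T_n(f)-A_n\}$ is clustered at zero, then $\liminf_{n\to\infty}H(U_n)\ge\Ent(f)$.
\end{enumerate}
\end{teo}

\begin{proof}
(i) Let $\lambda\in\R^n$ and $D=\E|f(\vartheta)-\lambda_\kappa|^2$. The Gaussian law maximizes differential entropy for a given second moment. Hence the conditional differential entropy of $f(\vartheta)$ given $\kappa$ is at most $\frac12\log(2\pi\e D)$. By Lemma~\ref{lem:channel} and data processing,
\[
H(U)\ge I(\kappa;f(\vartheta))\ge-\int_\R\varrho\log\varrho-\frac12\log(2\pi\e D).
\]
This is Shannon's lower bound from rate distortion theory, and it reads
\begin{equation}\label{eq:shannon}
\E\,|f(\vartheta)-\lambda_\kappa|^2\ge\gamma(f)^2\e^{-2H(U)} .
\end{equation}
Taking $\lambda_k=u_k^*T_n(f)u_k$ and using \eqref{eq:distortion} gives the first inequality. For the second, observe that
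\[
\E\,|\e^{\ii\vartheta}-\e^{\ii t_\kappa}|^2=\frac2n\re\sum_k\e^{-\ii t_k}\bigl(\e^{\ii t_k}-u_k^*T_n(\e^{\ii t})u_k\bigr)\le2\theta(U).
\]
By \eqref{eq:shannon}, applied to $\cos t$ and to $\sin t$, the left side is at least $\frac27\e^{-2H(U)}$.

(ii) We first pass to a bounded symbol, using the following facts on generalized locally Toeplitz (GLT) sequences \cite{GS}. They form a $*$-algebra, and the symbol respects the algebra operations. The sequence $\{T_n(f)\}$ has symbol $f$ for every $f\in L^1$. A sequence is clustered at zero exactly when it is GLT with symbol zero. If a Hermitian sequence $\{X_n\}$ has symbol $g$ and $\psi$ is continuous, then $\{\psi(X_n)\}$ has symbol $\psi(g)$.

It follows that $\{A_n\}$ has symbol $f$, and that the matrices
\[
B_n=\arctan\frac{A_n+A_n^*}2+\ii\arctan\frac{A_n-A_n^*}{2\ii}\in\A(U_n)
\]
have symbol $g=\arctan(\re f)+\ii\arctan(\im f)$. The functions $g$ and $f$ have the same level sets. The sequence $\{T_n(g)-B_n\}$ is bounded in norm and clustered at zero, so $\|T_n(g)-B_n\|_\fro^2=o(n)$. Write $B_n=U_nD_\lambda U_n^*$, and let $(\kappa,\vartheta)$ be the pair associated with $U_n$. By \eqref{eq:distortion}, $\E|g(\vartheta)-\lambda_\kappa|^2\to0$.

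The law of $g(\vartheta)$ does not depend on $n$, and it gives positive mass to at most countably many horizontal or vertical lines. Translate the dyadic grids of $\C$ by a common vector so that none of their lines has positive mass. Let $\pi_s(z)$ be the half-open square of side $2^{-s}$ that contains $z$. For fixed $s$, the variables $\pi_s(g(\vartheta))$ and $\pi_s(\lambda_\kappa)$ take values in a fixed finite set, and they differ with probability tending to zero. By Fano's inequality, data processing and Lemma~\ref{lem:channel}, the Shannon entropy of $\pi_s(g(\vartheta))$ is at most $H(U_n)+o(1)$. In other words,
\[
\int\log\frac1{\mu\{t'\colon\pi_s(g(t'))=\pi_s(g(t))\}}\dd\mu(t)\le\liminf_{n\to\infty}H(U_n).
\]
As $s\to\infty$, the left side increases to $\Ent(g)=\Ent(f)$ by monotone convergence.
\end{proof}

\subsection{The rate of approximation and the threshold}

For $f\in C_{2\pi}$ let $\omega_f$ be its modulus of continuity. We treat two cases together. In the \emph{complex case} we use $\UU_n(\rr)$ and put $C_n(f)=F_n\diag(f(t_k))F_n^*$. In the \emph{real case} we use $\UU_n^\R(\rr)$, all symbols are real and even, and we put $C_n(f)=S_n\diag(f(s_k))S_n$.

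If $g$ is a trigonometric polynomial of degree $d$ and $n>2d$, then in both cases $T_n(g)-C_n(g)$ is supported in two corner blocks of size $d$ \cite{ChanNg,BC}. So its rank is at most $2d$ for every $n$, and
\begin{equation}\label{eq:corner}
\|T_n(g)-C_n(g)\|_\fro^2\le8d\,\|g\|_\infty^2 .
\end{equation}

\begin{lemma}\label{lem:upper}
Let $q=\min\{R(\rr),n\}$. There is a matrix $U$, in $\UU_n(\rr)$ in the complex case and in $\UU_n^\R(\rr)$ in the real case, such that for all $f\in C_{2\pi}$ admitted in that case
\begin{equation}\label{eq:dist}
\min_{A\in\A(U)}\|C_n(f)-A\|\le\omega_f(\pi/q)+\frac2n\|f\|_\infty .
\end{equation}
In the complex case this matrix also satisfies $\theta(U)\le11/q$.
\end{lemma}

\begin{proof}
Split $\{1,\dots,n\}$ into $q$ intervals of at most $\lceil n/q\rceil\le2n/q$ elements. The grid points belonging to one interval span an arc of length at most $2\pi/q$. Let $U^\circ$ be the matrix $F_nW$ or $S_nW'$ of Theorem~\ref{teo:dc}, and choose $U$ in the appropriate set with $\|U-U^\circ\|\le1/n$.

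Let $\Lambda$ be the diagonal matrix that equals, on each interval, the value of $f$ at the midpoint of the corresponding arc. It commutes with $W$ and $W'$, so $\|C_n(f)-U^\circ\Lambda U^{\circ*}\|\le\omega_f(\pi/q)$. Replacing $U^\circ$ by $U$ costs at most $2\|f\|_\infty/n$, which proves \eqref{eq:dist}.

In the complex case, $C_n(\e^{\ii t})$ is the cyclic shift, which differs from $T_n(\e^{\ii t})$ by a single entry $1$ in position $(1,n)$. Let $u$ be the $k$th column of $U^\circ$, and let $J$ be the interval containing $k$. Then $u^*C_n(\e^{\ii t})u=\sum_{l\in J}|W_{lk}|^2\e^{\ii t_l}$ is within $2\pi/q$ of $\e^{\ii t_k}$. By the Cauchy--Schwarz inequality, each entry of $u$ has squared modulus at most $|J|/n\le2/q$. So the corner entry contributes at most $2/q$, and $\theta(U)\le(2\pi+2)/q+2/n\le11/q$.
\end{proof}

Define the best normalized error by
\[
E_n(f,\rr)=\inf_{U\in\UU_n(\rr)}n^{-1/2}\|T_n(f)-\PP_U(T_n(f))\|_\fro .
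\]

\begin{teo}\label{teo:rate}
Let $\rr=(r_1,\dots,r_m)$. For every $n$,
\begin{equation}\label{eq:theta}
\frac17\,\e^{-2h(\rr)}\le\inf_{U\in\UU_n(\rr)}\theta(U)\le\frac{11}{\min\{R(\rr),n\}} .
\end{equation}
If $\rr$ is fixed and $f\in C_{2\pi}$ is regular and Lipschitz with constant $L_f$, then
\begin{equation}\label{eq:rate}
\frac{\gamma(f)\,\e^{-26m}}{r_1\cdots r_m}\le\liminf_{n\to\infty}E_n(f,\rr)\le\limsup_{n\to\infty}E_n(f,\rr)\le\frac{\pi L_f}{(r_1+1)\cdots(r_m+1)} .
\end{equation}
If $f$ is also even, \eqref{eq:rate} remains true when the infimum is restricted to $\UU_n^\R(\rr)$.
\end{teo}

\begin{proof}
The lower bounds follow from Theorem~\ref{teo:obstruction}(i) and Corollary~\ref{coro:product}. The upper bound in \eqref{eq:theta} is part of Lemma~\ref{lem:upper}. Both $\|T_n(f)\|$ and $\|C_n(f)\|$ are at most $\|f\|_\infty$. Hence \eqref{eq:corner} and uniform approximation by Fej\'er means give $\|T_n(f)-C_n(f)\|_\fro^2=o(n)$. Together with \eqref{eq:dist}, this proves the upper bound in \eqref{eq:rate}.
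\end{proof}

We can now state the main result. The lists $\rr_n$ below may have different lengths.

\begin{teo}\label{teo:main}
For any sequence $\{\rr_n\}$ of lists of positive integers, the following are equivalent.
\begin{enumerate}[\normalfont (a)]
\item $R(\rr_n)\to\infty$, that is, the sum of the entries of $\rr_n$ tends to infinity.
\item Some sequence $U_n\in\UU_n(\rr_n)$ passes the Korovkin test.
\item There is a sequence $U_n\in\UU_n(\rr_n)$ for which $\{T_n(f)-\PP_{U_n}(T_n(f))\}$ is clustered at zero for every $f\in L^1$, and strongly clustered at zero for every $f\in C_{2\pi}$.
\item There are a symbol $f\in L^1$ with $\Ent(f)=\infty$, and matrices $U_n\in\UU_n(\rr_n)$ and $A_n\in\A(U_n)$, such that $\{T_n(f)-A_n\}$ is clustered at zero.
\end{enumerate}
When {\normalfont(a)} holds, the same sequence can be used in {\normalfont(b)} and {\normalfont(c)}. Statements {\normalfont(a)}, {\normalfont(c)} and {\normalfont(d)} are also equivalent with $\UU_n^\R$ in place of $\UU_n$, if all symbols are taken real and even.
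\end{teo}

\begin{proof}
The two forms of (a) agree because $1+\sum_lr_l\le R(\rr)\le2^{\sum_lr_l}$. The equivalence of (a) and (b) follows from \eqref{eq:theta} and \eqref{eq:hR}. Statement (c) implies (d), with $f(t)=\cos t$. If (d) holds, then $H(U_n)\to\infty$ by Theorem~\ref{teo:obstruction}(ii). Since $H(U_n)\le38\log R(\rr_n)$ by Corollary~\ref{coro:product} and \eqref{eq:hR}, we obtain (a).

Assume (a), and take $U_n$ from Lemma~\ref{lem:upper}. In the complex case this sequence passes the test. Put $\mathcal E_n(X)=X-\PP_{U_n}(X)$. The map $\PP_{U_n}$ is an orthogonal projection for the Frobenius norm and a contraction for the spectral and trace norms. Fix $\varepsilon>0$, let $g$ be a Fej\'er mean of $f$, of degree at most $d$, and write
\[
\mathcal E_n(T_n(f))=\mathcal E_n(C_n(g))+\mathcal E_n\bigl(T_n(g)-C_n(g)\bigr)+\mathcal E_n(T_n(f-g)).
\]
The number of singular values of the sum that exceed $3\varepsilon$ is at most the total number of singular values of the three terms that exceed $\varepsilon$.

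The norm of the first term is at most twice the left side of \eqref{eq:dist} for $g$, so it tends to zero. By \eqref{eq:corner}, the second term has at most $8d\|g\|_\infty^2/\varepsilon^2$ singular values greater than $\varepsilon$, for every $n$.

If $f\in C_{2\pi}$, choose $g$ with $\|f-g\|_\infty\le\varepsilon/2$. Then the third term has norm at most $\varepsilon$, and the cluster is strong. If $f\in L^1$, use the representation
\[
T_n(f-g)=\int(f-g)(t)\,v(t)v(t)^*\dd\mu(t),\qquad v(t)=(\e^{-\ii jt})_{j=1}^n .
\]
It shows that the third term has trace norm at most $2n\|f-g\|_{L^1}$, and hence at most $2n\|f-g\|_{L^1}/\varepsilon$ singular values greater than $\varepsilon$. Since $\|f-g\|_{L^1}$ can be made arbitrarily small, (c) follows. Fej\'er means of real even functions are real and even, so the argument also covers the real case.
\end{proof}

\subsection{Examples}

\begin{exmp}[The cosine symbol]
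Let $f(t)=\cos t$, so that $\gamma(f)>0.38$ and $L_f=1$. With one factor of displacement rank $r$, real or complex, the best error as $n\to\infty$ has exact order $1/r$. With $m$ factors of rank one it lies between $0.38\,\e^{-26m}$ and $\pi2^{-m}$. It therefore decays exponentially in $m$, and no faster. For a single real factor of rank one, the numerical lower bound in \cite{FFLS} is better than ours.
\end{exmp}

\begin{exmp}[Strong clusters and the rate of the test]
With factors of rank one, \eqref{eq:theta} shows that $\theta(U_n)=O(1/n)$ can be reached with $\lceil\log_2n\rceil$ factors and requires at least $\frac1{52}\log n-O(1)$ of them. By Theorem~\ref{teo:main}, strong clusters for all of $C_{2\pi}$ are available with any number of factors that tends to infinity. The usual sufficient condition for strong clustering is thus far from necessary.
\end{exmp}

\begin{exmp}[The discrete Laplacian]
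The intervals in Theorem~\ref{teo:dc} can be adapted to a symbol with a zero. We have $T_n(2-2\cos t)=S_n\diag(4\sin^2(s_k/2))S_n$. On each dyadic interval $2^j\le k<2^{j+1}$ the eigenvalues vary by a factor less than $4$. Replacing them by the least one gives a positive definite matrix $P\in\A(S_nW')$ such that the ratio of the extreme eigenvalues of $P^{-1}T_n(2-2\cos t)$ is less than $4$. This strict inequality persists under small changes of the transform. For $n\ge2$ it is therefore attained in the algebra of a product of $\lceil\log_2(1+\log_2n)\rceil$ real orthogonal Cauchy-like matrices of rank one.
\end{exmp}

\section{Conclusion}\label{sec:end}

A unitary Cauchy-like factor of displacement rank $r$ adds at most $\log r+26$ to the entropy of a transform, while a suitable layer of divide and conquer refines the frequency resolution by a factor $r+1$. Together these facts show that products can approximate all Toeplitz sequences with integrable symbols exactly when the sum of the ranks tends to infinity. For real even symbols, complex factors do not change this threshold. Our construction concerns approximation power. It uses widely separated nodes, and we make no claim that it is faster in practice than a circulant preconditioner. The following problems remain open.
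\begin{itemize}
\item What is the best additive constant in Theorem~\ref{teo:entropy}? We have not tried to optimize the value $26$.
\item Can $m$ factors of rank one approximate $\{T_n(\cos t)\}$ with asymptotic error $O(c^{-m})$ for some $c>2$?
\item Theorem~\ref{teo:obstruction} does not exclude symbols with $\Ent(f)<\infty$. Which of them can be approximated with a fixed number $m\ge2$ of factors of bounded rank?
\item Can a bounded number of factors of bounded rank give a spectrally equivalent preconditioner for the discrete Laplacian?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Ailon} N. Ailon, A lower bound for Fourier transform computation in a linear model over $2\times2$ unitary gates using matrix entropy, arXiv:1305.4745 (2013).

\bibitem{BT} B. Beckermann, A. Townsend, On the singular values of matrices with displacement structure, SIAM J. Matrix Anal. Appl. 38 (2017), 1227--1248.

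\bibitem{BC} D. Bini, M. Capovani, Spectral and computational properties of band symmetric Toeplitz matrices, Linear Algebra Appl. 52/53 (1983), 99--126.

\bibitem{BNS} J. R. Bunch, C. P. Nielsen, D. C. Sorensen, Rank-one modification of the symmetric eigenproblem, Numer. Math. 31 (1978), 31--48.

\bibitem{ChanNg} R. H. Chan, M. K. Ng, Conjugate gradient methods for Toeplitz systems, SIAM Rev. 38 (1996), 427--482.

\bibitem{TChan} T. F. Chan, An optimal circulant preconditioner for Toeplitz systems, SIAM J. Sci. Statist. Comput. 9 (1988), 766--771.

\bibitem{CT} T. M. Cover, J. A. Thomas, Elements of Information Theory, 2nd ed., Wiley, 2006.

\bibitem{Cuppen} J. J. M. Cuppen, A divide and conquer method for the symmetric tridiagonal eigenproblem, Numer. Math. 36 (1981), 177--195.

\bibitem{EMT} A. Edelman, P. McCorquodale, S. Toledo, The future fast Fourier transform?, SIAM J. Sci. Comput. 20 (1999), 1094--1114.

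\bibitem{Elek} G. Elek, The combinatorial cost, Enseign. Math. 53 (2007), 225--235.

\bibitem{Fasino} D. Fasino, Orthogonal Cauchy-like matrices, Numer. Algorithms 92 (2023), 619--637.

\bibitem{FFLS} D. Fasino, D. Furch\`i, V. Loi, S. Serra-Capizzano, Matrix algebras with orthogonal Cauchy-like transforms and Toeplitz approximation: a negative result, arXiv:2610.16723 (2026).

\bibitem{FPO} S. Fern\'andez-Mendui\~na, E. Pavez, A. Ortega, Fast DCT+: a family of fast transforms based on rank-one updates of the path graph, arXiv:2409.08970 (2024).

\bibitem{GS} C. Garoni, S. Serra-Capizzano, Generalized Locally Toeplitz Sequences: Theory and Applications, Vol.~I, Springer, 2017.

\bibitem{GE} M. Gu, S. C. Eisenstat, A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem, SIAM J. Matrix Anal. Appl. 16 (1995), 172--191.

\bibitem{HarPeled} S. Har-Peled, A simple proof of the existence of a planar separator, arXiv:1105.0103 (2011).

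\bibitem{Hirschman} I. I. Hirschman, A note on entropy, Amer. J. Math. 79 (1957), 152--156.

\bibitem{MTTV} G. L. Miller, S.-H. Teng, W. Thurston, S. A. Vavasis, Separators for sphere-packings and nearest neighbor graphs, J. ACM 44 (1997), 1--29.

\bibitem{OpenAI} OpenAI, An explicit power saving for the exact discrete Fourier transform, preprint (2026), github.com/openai/math.

\bibitem{PW} Y. Polyanskiy, Y. Wu, Wasserstein continuity of entropy and outer bounds for interference channels, IEEE Trans. Inform. Theory 62 (2016), 3992--4002.

\bibitem{Serra} S. Serra, A Korovkin-type theory for finite Toeplitz operators via matrix algebras, Numer. Math. 82 (1999), 117--142.

\bibitem{Thornton} M. A. Thornton, Karhunen--Lo\`eve transforms of autoregressive windows based on matched symmetry groups, arXiv:2611.11624 (2026).

\end{thebibliography}

\end{document}
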